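\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{A pointwise $1/n$-expansion for Gaussian $\beta$-ensembles in the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every fixed $\beta>0$ we find the pointwise asymptotics of the mean density of the Gaussian $\beta$-ensemble in the bulk. It consists of the usual $1/n$-expansion and of oscillating terms of orders $n^{-2j^2/\beta}$, whose leading coefficients we calculate. This extends the Desrosiers--Forrester formula from even $\beta$ to all $\beta$. It follows that, for large $n$, the density has one peak in the bulk if $\beta\le1$, of the order of $n^{2-2/\beta}$ peaks if $1<\beta<2$, and one peak per eigenvalue if $\beta\ge2$. For GOE and GSE we count the peaks on the whole line for every $n$.
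\end{abstract}

\maketitle

\section{Main results}

Fix $\beta>0$ and put $\alpha=2/\beta$. The \emph{Gaussian $\beta$-ensemble} of order $n$ is the probability measure on $\mathbb R^n$ with density proportional to
\begin{equation}\label{ensemble}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_ie^{-\beta n\lambda_i^2/4}.
\end{equation}
For $\beta=1,2,4$ it describes the eigenvalues of GOE, GUE and GSE. Let $p_n$ be the mean density, so that $\int gp_n\,dx=\frac1n\E\sum g(\lambda_i)$. Put
\begin{gather*}
\omega(x)=\sqrt{4-x^2},\qquad S(x)=\int_0^x\omega(t)dt,\qquad \vartheta(x)=\arcsin\frac x2,\\
\Theta_n(x)=nS(x)+(1-\alpha)\vartheta(x)+(n+1)\pi,\qquad
\kappa_j=\prod_{k=1}^j\frac{\Gamma(1+\alpha k)}{\Gamma(1+\alpha-\alpha k)}.
\end{gather*}
Let $\nu_0,\nu_1,\dots$ be the distributions in the usual expansion $\int gp_n\,dx\sim\sum_l n^{-l}\nu_l(g)$ for Schwartz functions $g$ (see Corollary~\ref{weak}). Thus $\nu_0$ is the semicircle law.

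\begin{theorem}\label{main}
Let $\beta>0$ and let $I\subset(-2,2)$ be a compact interval. The distributions $\nu_l$ are smooth functions on $(-2,2)$. There are smooth functions $p_{n,0},p_{n,1},\dots$ on $I$ such that for all integers $m,d\ge0$, uniformly on $I$ as $n\to\infty$,
\begin{equation}\label{expansion}
\frac{d^d}{dx^d}\biggl(p_n-p_{n,0}-\sum_{j=1}^m n^{-\alpha j^2}\Re\bigl(p_{n,j}e^{ij\Theta_n}\bigr)\biggr)=O\bigl(n^{d-\alpha(m+1)^2}\bigr).
\end{equation}
For all fixed $M,j\ge1$ and $\varepsilon>0$ one has, in every $C^d(I)$,
\begin{equation}\label{coefficients}
p_{n,0}=\sum_{l<M}\frac{\nu_l}{n^l}+O(n^{-M}),\qquad
p_{n,j}=\frac{\kappa_j}{\pi}\,\omega^{1-3\alpha j^2}+O(n^{-1+\varepsilon}).
\end{equation}
\end{theorem}

Since $\kappa_1=\Gamma(1+\alpha)\neq0$, the usual $1/n$-expansion holds pointwise in the bulk up to an error of exact order $n^{-2/\beta}$. The theorem also shows that the shape of the density changes twice, at GOE and at GUE.

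\begin{theorem}\label{peaks}
Fix $\beta>0$ and $0<c<2$. Let $\mathcal N_n$ be the number of local maxima of $p_n$ lying in $[-c,c]$.
\begin{enumerate}
\item If $\beta\le1$, then $\mathcal N_n=1$ for all large $n$. If $\beta<1$, then $p_n$ is strictly concave on $[-c,c]$ for all large $n$.
\item If $1<\beta<2$, then $\mathcal N_n\sim\pi^{-1}2^{5-6/\beta}\,\Gamma(1+2/\beta)\,n^{2-2/\beta}$.
\item If $\beta\ge2$, then $\mathcal N_n=\frac n{2\pi}\int_{-c}^c\sqrt{4-x^2}\,dx+O(1)$.
\end{enumerate}
\end{theorem}

For the three classical ensembles the count is exact. The GUE case is well known.

\begin{theorem}\label{classical}
For every $n\ge1$ the GOE density is strictly decreasing on $(0,\infty)$, and hence unimodal. The GUE and GSE densities have exactly $n$ local maxima on $\mathbb R$.
\end{theorem}

For other values of $\beta$ we do not count the maxima near the edges $\pm2$, or for small $n$.

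The proof of Theorem~\ref{main} starts from the following description of the moment generating function.

\begin{proposition}\label{mgf}
Let $K=\operatorname{diag}(1,\dots,n)$. Let $J$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and $J_{k,k+1}=\sqrt{1-k/n}$. For all $\beta>0$ and $n\ge1$ one has $\int e^{sx}p_n(x)dx=v_1(s)$, where
\begin{equation}\label{system}
v'(s)=\Bigl(J+\frac{\alpha s}{n}K^{-1}\Bigr)v(s),\qquad v(0)=(1,0,\dots,0)^T.
\end{equation}
\end{proposition}

\section{Introduction and Preliminaries}

U.~Haagerup and S.~Thorbj{\o}rnsen calculated the moment generating function of the GUE density \cite{HT} and expanded $\int gp_n\,dx$ in powers of $1/n$ \cite{HT2}. O.~Kopelevitch \cite{K} proved that this series converges for entire $g$ of order two and finite type when $n$ is large. M.~Ledoux \cite{L} found equations that couple GOE and GSE to GUE. Y.~Naprienko \cite{N} used such equations to obtain convergent series for GOE and GSE, and calculated their moment generating functions. For general $\beta$ and analytic test functions the expansion was established by G.~Borot and A.~Guionnet \cite{BG}, and its coefficients were studied by N.~Witte and P.~Forrester \cite{WF}.

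All these expansions concern a fixed test function. They do not describe the density itself, which oscillates on the scale $1/n$, as is pointed out in \cite{K}. For $\beta=1,2,4$ the leading oscillations were calculated by F.~Kalisch and D.~Braak \cite{KB}; see also P.~Forrester, N.~Frankel and T.~Garoni \cite{FFG}.

The closest earlier work is by P.~Desrosiers and P.~Forrester \cite{DF}. For even $\beta$ they wrote $p_n$ as an integral of dimension $\beta$ and applied the saddle point method. The phase $\Theta_n$ and the constants $\kappa_j$ are due to them. The exponents, quadratic in $j$, agree with F.~Haldane's theory of one-dimensional fluids \cite{H}. For the related question on the pair correlation of the $\mathrm{Sine}_\beta$ process see \cite{QV} and the references there. I.~Dumitriu and A.~Edelman \cite{DE} described the $n$ peaks that appear when $\beta\to\infty$ with $n$ fixed. As far as we know, the oscillating terms of $p_n$ had been obtained only for $\beta=1$ and for even $\beta$.

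Our method needs no integral of fixed dimension. In Section~\ref{SectionDifferential} we derive \eqref{system}, and an equivalent equation for the joint average of the resolvent at a point $x$ and the characteristic polynomial at a point $z$. Linear systems of this size for Selberg-type integrals are known \cite{FR,RF}, and so is the action of Dyson's operator on the characteristic polynomial (cf.~\cite{BF}). The useful feature of the form \eqref{system} is that it is a contraction for imaginary $s$.

In Section~\ref{SectionAsymptotic} we move $z$ from $x$ to $x+i\infty$ and to $x-i\infty$. In both directions we recover the Stieltjes transform of $p_n$. Comparing the two answers expresses each oscillating term through the previous one. In Section~\ref{SectionPeaks} we count the maxima. Facts on special functions are collected in the Appendix.

Throughout, $h=1/n$. Constants may depend on $\beta$ and on the compact part of $(-2,2)$ under consideration. We write $X\prec Y$ if $|X|\le C_\varepsilon n^\varepsilon Y$ for every $\varepsilon>0$ and all large $n$, uniformly in the other variables. A quantity is \emph{negligible} if it is $O(h^M)$ for every $M$.

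Let $\pi_k$ be the monic Hermite polynomials for the weight $e^{-nz^2/2}$. With $\cH=h\partial_z^2-z\partial_z+n$ they satisfy
\begin{equation*}
\cH\pi_k=(n-k)\pi_k,\qquad \pi_k'=k\pi_{k-1},\qquad z\pi_k=\pi_{k+1}+hk\pi_{k-1}.
\end{equation*}
For $0\le k\le n$ let $e_k$ be the positive multiple of $\pi_{n-k}$ that has the same norm as $\pi_n$, and put $e_{n+1}=0$. Then $e_0=\pi_n$, $e_1=\pi_{n-1}$, $\cH e_k=ke_k$, and
\begin{equation}\label{three}
ze_k=\sqrt{1-(k-1)h}\;e_{k-1}+\sqrt{1-kh}\;e_{k+1},\qquad 1\le k\le n.
\end{equation}

\section{Differential equations on moment generating functions}\label{SectionDifferential}

For a smooth function $f$ such that $f$ and $f'$ grow at most exponentially, put
\begin{equation*}
P_f(z)=h\,\E\sum_if(\lambda_i)\prod_{j\ne i}(z-\lambda_j).
\end{equation*}
The coefficient of $z^{n-1}$ in this polynomial is $\int fp_n\,dx$.

\begin{lemma}\label{identity}
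One has $\cH(zP_f-P_{\lambda f})=-\alpha hP_{f'}$ and $P_1=\pi_{n-1}$.
\end{lemma}

\begin{proof}
Let $D=\prod(z-\lambda_j)$, $F=\sum f(\lambda_i)$ and
\begin{equation*}
\mathcal G=\alpha\sum_i\partial_i^2+\sum_i\Bigl(\sum_{j\ne i}\frac2{\lambda_i-\lambda_j}-n\lambda_i\Bigr)\partial_i .
\end{equation*}
The density \eqref{ensemble} is absolutely continuous in each variable, so integration by parts gives $\E[F\,\mathcal GD]=-\alpha\E\sum\partial_iF\,\partial_iD$. Since $\partial_iD=-D/(z-\lambda_i)$ and $\partial_i^2D=0$, we have
\begin{equation*}
\mathcal GD=-\partial_z^2D+n(z\partial_zD-nD)=-n\cH D.
\end{equation*}
The first claim follows, because $h\E[FD]=zP_f-P_{\lambda f}$. For $f=1$ it says that $\cH\,\E D=0$. Hence $\E D=\pi_n$ and $P_1=h\pi_n'=\pi_{n-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mgf}]
Take $f(\lambda)=e^{s\lambda}$ and write $P_f=\sum_{k=1}^nv_k(s)e_k$. Then $v_1=\int e^{sx}p_n\,dx$ and $P_{\lambda f}=\partial_sP_f$. The coefficient of $e_k$ in Lemma~\ref{identity} gives $k(Jv-v')_k=-\alpha hsv_k$. The initial condition is $P_1=e_1$.
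\end{proof}

The vector $w(t)=v(-it)$ satisfies
\begin{equation}\label{contraction}
w'=(-iJ-\alpha htK^{-1})w,\qquad\text{hence}\qquad \|w(t)\|\le e^{-\alpha h^2t^2/2}\quad(t\ge0),
\end{equation}
because $J$ is symmetric and $K^{-1}\ge h$. In particular $p_n$ is an entire function. We also get a short proof of the usual expansion.

\begin{corollary}\label{weak}
There are tempered distributions $\nu_l$ such that for every $M$ one has $p_n=\sum_{l<M}h^l\nu_l+O(h^M)$ in a Sobolev space $H^{-r}(\mathbb R)$, where $r$ depends on $M$.
\end{corollary}

\begin{proof}
Consider \eqref{contraction} in $\ell^2(\mathbb N)$, with $J$ extended by zero. Expanding $\sqrt{(1-kh)_+}$, we write $J=\sum_{l<M}h^lJ_l+h^MJ_*$. Here the $J_l$ are tridiagonal, independent of $n$, and have entries $O(k^l)$ in row $k$. The tridiagonal matrix $J_*$ has entries $O(k^M)$ uniformly in $n$. All iterated commutators of $J_0$ with $K$ are bounded, so $\|K^de^{-itJ_0}u\|\le C_d(1+t)^d\|K^du\|$.

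Now solve \eqref{contraction} order by order in $h$. By Duhamel's formula the coefficients $w^{(l)}$ have all norms $\|K^dw^{(l)}(t)\|$ polynomially bounded in $t$. Thus $\sum_{l<M}h^lw^{(l)}$ satisfies \eqref{contraction} up to $O(h^M(1+t)^C)$. The evolution is a contraction, so this sum differs from $w$ by $O(h^M(1+t)^{C+1})$. The first component of $w$ is the Fourier transform of $p_n$, and negative $t$ are obtained by conjugation.
\end{proof}

Next we pass to the Stieltjes transform. The functions
\begin{equation}\label{GQ}
G(x)=-i\int_0^\infty e^{itx}w_1(t)dt,\qquad Q(x,z)=-i\int_0^\infty e^{itx}\sum_{k=1}^nw_k(t)e_k(z)dt
\end{equation}
are entire, and $p_n=-\pi^{-1}\Im G$ on $\mathbb R$. For $\Im x>0$ we have $Q=P_f$ with $f(\lambda)=1/(x-\lambda)$. Lemma~\ref{identity} and analytic continuation give $\cH((z-x)Q)-\alpha h\,\partial_xQ=-\pi_{n-1}$. Put
\begin{equation*}
(Y,\psi,\psi_1)=c_ne^{-nz^2/4}(Q,\pi_n,\pi_{n-1}),\qquad L=\partial_z^2+\frac{n^2}4(4+2h-z^2),
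\end{equation*}
where the constant $c_n\ne0$ is chosen below. Then $L\psi=0$, $\psi_1=h\psi'+z\psi/2$, and
\begin{equation}\label{pde}
L\bigl((z-x)Y\bigr)-\alpha\,\partial_xY=-n\psi_1,\qquad \lim_{z\to\infty}\frac{(z-x)Y(x,z)}{\psi(z)}=G(x).
\end{equation}

\section{Asymptotic expansion of the density}\label{SectionAsymptotic}

Fix a compact interval $I'\subset(-2,2)$ that contains $I$ in its interior. In this section $x\in I'$, $\Re z\in I'$, and $n$ is large.

\subsection{Preparatory estimates}

By Lemma~\ref{LG}, the operator $L$ annihilates two functions
\begin{equation}\label{psipm}
\psi_\pm=\omega^{-1/2}e^{\pm i(nS+\vartheta)/2}(1+O(h)),\qquad \psi_-(z)=\psi_+(-z)=\overline{\psi_+(\bar z)}.
\end{equation}
Since $\psi$ has the parity of $n$, we can choose $c_n$ so that $\psi=\psi_-+(-1)^n\psi_+$. Then
\begin{equation*}
\psi_1=g_+\psi_-+(-1)^ng_-\psi_+,\qquad g_\pm=\frac z2+h\frac{\psi_\mp'}{\psi_\mp}=m_\pm+O(h),\qquad m_\pm=\frac{z\mp i\omega}2.
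\end{equation*}
The Wronskian $\mathcal W=\psi_+\psi_-'-\psi_+'\psi_-$ equals $-in(1+O(h))$.

\begin{lemma}\label{apriori}
For $z=x+ihs$ with $s\ge0$, and every $d$,
\begin{gather*}
\psi_+(z)Y(x,z)=O\bigl(n^2(1+|z|)^{-2}\bigr),\\
\partial_x^d(g_+\psi_+\psi_-)(z)=O\bigl((1+|z|)^{-2}\bigr),\qquad
\partial_x^d\bigl(e^{-inS(x)}(g_-\psi_+^2)(z)\bigr)=O(e^{-cs}),
\end{gather*}
where $s$ is held fixed. For $z=x-ihs$ the same holds with the subscripts $\pm$ exchanged and $S$ replaced by $-S$.
\end{lemma}

\begin{proof}
By \eqref{three}, the vector $e=(e_1,\dots,e_n)^T$ satisfies $(z-J)e=(\pi_n,0,\dots,0)^T$. Hence $\|e(z)\|\le|\pi_n(z)|/\Im z$. With \eqref{contraction} this gives $|Y|\le Cn|\psi|/\Im z$ and $|\psi_1|\le|\psi|/\Im z$. By \eqref{psipm} we have $|\psi_+/\psi_-|\le Ce^{-cs}$ and $|\psi_+\psi|\le C/(1+|z|)$. This proves the first bound for $s\ge1$. For $s\le1$ we use that $|e_k(z)|\le|e_k(x+ih)|$, as the zeros of $e_k$ are real, and that $|\psi_+e^{-nz^2/4}|$ changes only by a bounded factor.

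For $\Im z\ge1$ the formula $g_+=\psi_1/\psi_--(-1)^ng_-\psi_+/\psi_-$ shows that $g_+=O(1/|z|)$. The second bound follows by Cauchy's estimates in a slightly wider strip. The third follows from \eqref{psipm}, because $in(S(z)-S(x))$ has real part at most $-cs$ and $x$-derivatives $O(s)$.
\end{proof}

We shall use the Fourier transform in the variable $S(x)$. For real $\tau$ put
\begin{equation*}
[f]_\tau=\int f(x)e^{-in\tau S(x)}dx.
\end{equation*}
An \emph{amplitude} is a smooth function $a(x)$ supported in $I'$, possibly depending on $n$ and $\tau$, such that $a^{(d)}\prec1$ for every $d$. For an integer $j$, the symbol $\cE_j$ denotes any quantity such that $\cE_j\prec(1+n|\tau-j|)^{-d}$ for every $d$. Integration by parts shows that $[a]_{\tau-j}=\cE_j$ for an amplitude $a$.

\begin{lemma}\label{freeze}
Let $\tau$ be bounded and let $c(\tau)$ be a real Lipschitz function. Then $h^{c(\tau)}\cE_j=h^{c(j)}\cE_j$. If $a$ and $a_0$ are amplitudes with $a-a_0\prec h+|\tau-j|$ for $|\tau-j|\le h^{1/2}$, then
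\begin{equation*}
h^{c(\tau)}[a]_{\tau-j}=h^{c(j)}\bigl([a_0]_{\tau-j}+h\cE_j\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Put $\xi=1+n|\tau-j|$. If $|\tau-j|\ge h^{1/2}$, then any power of $n$ is absorbed by a power of $\xi$. Otherwise $h^{c(\tau)-c(j)}=1+O(|\tau-j|\log n)$, and $f=h^{c(\tau)-c(j)}a-a_0$ is an amplitude with $f\prec h\xi$. So $[f]_{\tau-j}\prec h\xi$, and also $[f]_{\tau-j}\prec\xi^{-d}$ for every $d$. Take the geometric mean of these two bounds with weights $1-\varepsilon$ and $\varepsilon$.
\end{proof}

\subsection{The adjoint equation}

Let $b=-2ih\psi_+'/\psi_+$, evaluated at $z=x+ihs$. By Lemma~\ref{LG}, $b=\omega(z)+O(h)$ together with all $z$-derivatives. In particular $\Re b$ and $|b|$ are comparable to $1+hs$, and the $z$-derivatives of $b$ are bounded. For functions $A(x,s)$ define
\begin{equation*}
\cD A=sA_{ss}-(bs+\alpha)A_s+\alpha\tau\omega(x)A.
\end{equation*}
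We also put
\begin{equation*}
\Lambda_+(x)=\frac{1+\alpha}{\mathcal W}\,Y(x,x)\psi_+(x),\qquad
\Lambda_-(x)=(-1)^{n+1}\frac{1+\alpha}{\mathcal W}\,Y(x,x)\psi_-(x).
\end{equation*}
These functions are $O(n)$ by Lemma~\ref{apriori}. Apart from this bound we shall use only their ratio.

\begin{lemma}\label{green}
Let $A(x,s)$ be continuous for $s\ge0$, smooth for $s>0$, and supported in $x\in I'$. Suppose that $A$, $A_s$, $A_x$ and $\cD A$ are bounded, and that $A\to a(x)$ as $s\to\infty$. Then
\begin{equation}\label{greenformula}
[Ga]_\tau=[\Lambda_+A(\cdot,0)]_\tau+[\sigma_0]_\tau+[\sigma_1]_{\tau-1}+O\bigl(n^2\sup|\cD A+i\alpha hA_x|\bigr),
\end{equation}
where
\begin{equation*}
\sigma_0=-\frac n{\mathcal W}\int_x^{x+i\infty}Ag_+\psi_+\psi_-\,dz,\qquad
\sigma_1=-(-1)^n\frac n{\mathcal W}\,e^{-inS(x)}\int_x^{x+i\infty}Ag_-\psi_+^2\,dz.
\end{equation*}
\end{lemma}

\begin{proof}
In the variables $x$ and $u=z-x=ihs$, equation \eqref{pde} reads $L(uY)+\alpha Y_u-\alpha Y_x=-n\psi_1$. Multiply it by $\Phi=\psi_+(z)e^{-in\tau S(x)}A$ and integrate by parts:
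\begin{multline*}
\int\Bigl(\Phi\,(uY)_u-\Phi_u\,uY+\alpha\Phi Y\Bigr)\Big|_{u=0}^{u=i\infty}dx\\
=-n\iint\Phi\psi_1\,du\,dx-\iint Y\,(uL\Phi-\alpha\Phi_u+\alpha\Phi_x)\,du\,dx.
\end{multline*}
At $u=0$ the boundary expression is $(1+\alpha)\Phi Y$. At infinity it tends to $\mathcal WGae^{-in\tau S}$, since $uY/\psi$ is a rational function of $z$ with limit $G(x)$, and $\psi_+\psi\to0$. A direct calculation gives
\begin{equation*}
uL\Phi-\alpha\Phi_u+\alpha\Phi_x=-in\,\psi_+e^{-in\tau S}(\cD A+i\alpha hA_x).
\end{equation*}
Divide by $\mathcal W$ and apply Lemma~\ref{apriori}.
\end{proof}

To make the error in \eqref{greenformula} small we invert $\cD$ repeatedly. It is important that this loses no power of $n$. Put $\mu(s)=\min\{1,h(1+s)\}$.

\begin{lemma}\label{ode}
Let $|\tau|\le(\log n)^{2/3}$ and $s_0=C_0(1+\tau^2)$, where $C_0$ is a large constant. Let $F$ be smooth with $|F|\le B\mu^{\alpha\tau}$. On $s\ge s_0$ the equation $\cD A=F$ has exactly one solution with bounded $A_s$ and a given limit $a$ at infinity. It satisfies
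\begin{equation}\label{odebound}
|A|+(1+s)|A_s|\prec(|a|+B)\mu^{\alpha\tau}.
\end{equation}
If $\partial_x^da\prec1$ and $\partial_x^dF\prec\mu^{\alpha\tau}$ for all $d$, then $|\partial_x^dA|+(1+s)|\partial_x^dA_s|\prec\mu^{\alpha\tau}$ for all $d$. For bounded $\tau$ all this holds on $s\ge0$.
\end{lemma}

\begin{proof}
Write $\gamma=\alpha\tau\omega(x)$ and $E=\exp\bigl(-\int_s^\infty\gamma\,dr/(rb)\bigr)$. The ratio $\omega(x)/b$ is $1+O(h(1+r))$ for $r\le n$ and $O(1/(hr))$ for $r\ge n$, and these estimates can be differentiated in $x$. Hence $\log E=\alpha\tau\log\mu+O(|\tau|)$, and the $x$-derivatives of $\log E$ are $O(|\tau|)$. Note that $e^{C|\tau|}\prec1$.

The substitution $A=EV$ gives $V_{ss}=\tilde bV_s+qV+F/(sE)$, where
\begin{equation*}
\tilde b=b+\frac{\alpha-2\gamma/b}{s},\qquad
q=\frac{(\alpha-\gamma/b)\gamma}{bs^2}-\Bigl(\frac\gamma{bs}\Bigr)_s=O\Bigl(\frac{1+\tau^2}{s^2}\Bigr).
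\end{equation*}
For $s\ge s_0$ we have $\Re\tilde b\ge c(1+hs)$. So our problem is equivalent to
\begin{equation*}
V(s)=a-\int_s^\infty V_s(r)\,dr,\qquad
V_s(s)=-\int_s^\infty e^{-\int_s^r\tilde b}\Bigl(qV+\frac F{rE}\Bigr)dr.
\end{equation*}
The last integral is bounded by
\begin{equation*}
C\,\frac{1+\tau^2}{s^2}\sup|V|+\frac{C}{s(1+hs)}\sup|F/E|.
\end{equation*}
For large $C_0$ this is a contraction for $V$ in the supremum norm. Its fixed point satisfies $\sup|V|\le2|a|+C\log n\,\sup|F/E|$, and \eqref{odebound} follows.

The fixed point depends smoothly on $x$. Its $x$-derivatives satisfy equations of the same form, with $F/E$ replaced by a combination of $x$-derivatives of $F/E$ and lower $x$-derivatives of $V$ and $sV_s$. The coefficients of this combination are $\prec1$, so induction gives the second claim.

Finally, for $0<s\le s_0$,
\begin{equation*}
A_s(s)=\Bigl(\frac s{s_0}\Bigr)^\alpha e^{-\int_s^{s_0}b}A_s(s_0)+\int_s^{s_0}\Bigl(\frac sr\Bigr)^\alpha e^{-\int_s^rb}\,(\gamma A-F)\,\frac{dr}r.
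\end{equation*}
Thus $|A_s(s)|\le|A_s(s_0)|+\alpha^{-1}\sup_{[s,s_0]}|\gamma A-F|$. For bounded $\tau$, Gronwall's inequality extends the estimates down to $s=0$. The same argument applies to the $x$-derivatives.
\end{proof}

The gamma functions in Theorem~\ref{main} come from the next lemma. Define
\begin{equation*}
t^\pm_\tau(x)=e^{-i\alpha\tau\vartheta(x)}\,\omega(x)^{\mp3\alpha\tau}\,\frac{\Gamma(1+\alpha)}{\Gamma(1+\alpha\mp\alpha\tau)}.
\end{equation*}

\begin{lemma}\label{constant}
For bounded $\tau$, the solution in Lemma~\ref{ode} with $F=0$ and $a=1$ satisfies $h^{-\alpha\tau}A(x,0)-t^+_\tau(x)\prec h$.
\end{lemma}

\begin{proof}
In this proof $\omega=\omega(x)$ and $\vartheta=\vartheta(x)$. Put
\begin{equation*}
\Omega(\eta)=\int_\eta^\infty\frac{\omega\,dy}{y\,\omega(x+iy)}.
\end{equation*}
After the substitution $x+iy=2\sin\theta$, a primitive is $\log\bigl(\sin\frac{\theta-\vartheta}2\big/\cos\frac{\theta+\vartheta}2\bigr)$. The ratio under the logarithm is asymptotic to $iy/\omega^2$ as $y\to0$, stays in the upper half-plane, and tends to $ie^{i\vartheta}$ as $y\to\infty$. Therefore
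\begin{equation*}
R(\eta)=\exp\bigl(\alpha\tau(\log(\omega^2/\eta)+i\vartheta-\Omega(\eta))\bigr)
\end{equation*}
satisfies $R(0)=1$ and $\eta R'/R=\alpha\tau(\omega/\omega(x+i\eta)-1)$. Moreover $|R|$ is comparable to $(1+\eta)^{-\alpha\tau}$, and $R^{(k)}/R=O((1+\eta)^{-k})$ for $k=1,2$.

Let $u(s)=U(-\alpha\tau,-\alpha,\omega s)$, where $U$ is Tricomi's function. By \eqref{tricomi},
\begin{equation*}
su''-(\omega s+\alpha)u'+\alpha\tau\omega u=0,\qquad u=O((1+s)^{\alpha\tau}),\qquad su'-\alpha\tau u=O((1+s)^{\alpha\tau-1}).
\end{equation*}
With $R$ and its derivatives evaluated at $hs$, we find
\begin{multline*}
\cD(uR)=(\omega-b)(su'-\alpha\tau u)R+\alpha\tau\omega\Bigl(1-\frac b{\omega(x+ihs)}\Bigr)uR\\
+h(2su'-\alpha u)R'+h^2suR''.
\end{multline*}
Since $\omega-b=O(h(1+s))$, every term is $O(h(1+s)^{\alpha\tau}|R|)$. Hence the function
\begin{equation*}
A_*=(h\omega^{-3})^{\alpha\tau}e^{-i\alpha\tau\vartheta}\,uR
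\end{equation*}
satisfies $\cD A_*=O(h\mu^{\alpha\tau})$. By \eqref{tricomi} it tends to $1$ at infinity and equals $h^{\alpha\tau}t_\tau^+$ at zero. Apply \eqref{odebound} to $A-A_*$.
\end{proof}

\subsection{A recurrence for the frequencies}

\begin{proposition}\label{rays}
Let $\tau$ be bounded and $M>0$. There are linear maps $T^\pm_\tau$ such that for every amplitude $a$
\begin{equation}\label{rayformula}
[Ga]_\tau=h^{\pm\alpha\tau}[\Lambda_\pm T^\pm_\tau a]_\tau+[m_\pm a]_\tau+h\cE_0+h^{1+\alpha}\cE_{\pm1}+O(h^M).
\end{equation}
They have the form $T^\pm_\tau a=\tilde t^\pm_\tau a+h\tilde T^\pm_\tau a$. Here $\tilde T^\pm_\tau$ maps amplitudes to amplitudes, all derivatives of the function $\tilde t^\pm_\tau$ are $\prec1$, and $\tilde t^\pm_\tau-t^\pm_\tau\prec h$.
\end{proposition}

\begin{proof}
Using Lemma~\ref{ode}, solve successively
\begin{equation}\label{iteration}
\cD A_0=0,\quad A_0|_{s=\infty}=a;\qquad \cD A_k=-i\alpha\,\partial_xA_{k-1},\quad A_k|_{s=\infty}=0.
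\end{equation}
The sum $A=\sum_{k\le N}h^kA_k$ satisfies
\begin{equation*}
\cD A+i\alpha hA_x=i\alpha h^{N+1}\partial_xA_N\prec h^{N+1}\mu^{\alpha\tau}.
\end{equation*}
For large fixed $N$ the error in \eqref{greenformula} is therefore $O(h^M)$. Put $T^+_\tau a=h^{-\alpha\tau}A(\cdot,0)$. This map has the stated form by Lemmas~\ref{ode} and~\ref{constant}.

By Lemma~\ref{apriori} and $dz=ih\,ds$, the function $h^{-1-\alpha\tau}\sigma_1$ is an amplitude. So $[\sigma_1]_{\tau-1}=h^{1+\alpha}\cE_1$ by Lemma~\ref{freeze}.

Similarly, $h^{-\min\{0,\alpha\tau\}}\sigma_0$ is an amplitude. Let $|\tau|\le h^{1/2}$. Then \eqref{odebound}, applied to $A_0-a$, gives $A-a\prec h+|\tau|$. On the ray of integration $g_+\psi_+\psi_--m_+/\omega$ is both $O(h/(1+|z|))$ and $O((1+|z|)^{-2})$, so its integral is $\prec h$. Since $m_+'=im_+/\omega$, we obtain
\begin{equation*}
\sigma_0=-ia\int_x^{x+i\infty}\frac{m_+}\omega\,dz=m_+(x)a
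\end{equation*}
up to an error $\prec h+|\tau|$. Lemma~\ref{freeze} gives $[\sigma_0]_\tau=[m_+a]_\tau+h\cE_0$. This proves the formula with the upper sign.

For the lower sign we repeat the proof of Lemma~\ref{green} on the ray $z=x-ihs$. As test function we take the complex conjugate of the function $\Phi$ built from $-\tau$ and $\bar a$. The Wronskian at infinity is now $\psi_-\psi'-\psi_-'\psi=(-1)^{n+1}\mathcal W$, which produces $\Lambda_-$. The leading coefficient is $\overline{t^+_{-\tau}}=t^-_\tau$. The main source term is $ia\int_x^{x-i\infty}(m_-/\omega)\,dz=m_-(x)a$. The other source term is $h^{1-\alpha\tau}$ times the transform of an amplitude at $\tau+1$, and so equals $h^{1+\alpha}\cE_{-1}$.
\end{proof}

We next dispose of negative and large frequencies. Put $\delta=\min\{1/2,1/(2\alpha)\}$.

\begin{lemma}\label{tails}
Let $a$ be an amplitude.
\begin{enumerate}
\item If $\tau\le-\delta$ or $\tau\ge(\log n)^{2/3}$, then $[Ga]_\tau=O((n|\tau|)^{-d})$ for every $d$.
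\item If $\tau_0\ge2$ is fixed and $\tau_0\le\tau\le(\log n)^{2/3}$, then $[Ga]_\tau\prec n^{2-\alpha\tau_0/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{GQ},
\begin{equation*}
[Ga]_\tau=-i\int_0^\infty w_1(t)\int a(x)e^{i(tx-n\tau S(x))}dx\,dt.
\end{equation*}
If $\tau\le-\delta$, or if $t\le cn\tau$ with a small $c>0$, then the phase is not stationary, and the inner integral is $\prec(t+n|\tau|)^{-d}$. For $\tau\ge(\log n)^{2/3}$ the remaining $t$ contribute $\prec ne^{-c'\tau^2}$ by \eqref{contraction}. This proves (1).

For (2), solve \eqref{iteration} on $s\ge s_0$. Multiply $A$ by a smooth cutoff, a function of $h^{1/2}s$ that vanishes for $s\le h^{-1/2}$ and equals $1$ for $s\ge2h^{-1/2}$. Then the first term in \eqref{greenformula} disappears. Since $\mu^{\alpha\tau}\le1$, both $\sigma_0$ and $\sigma_1$ are amplitudes, so the next two terms are negligible. The cutoff adds to $\cD A+i\alpha hA_x$ a term $\prec h^{\alpha\tau_0/2}$.
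\end{proof}

Now define
\begin{equation*}
\varrho_\tau=(-1)^{n+1}e^{i\vartheta}\frac{t^+_\tau}{t^-_{\tau-1}}
=(-1)^{n+1}e^{i(1-\alpha)\vartheta}\,\omega^{-3\alpha(2\tau-1)}\frac{\Gamma(1+\alpha\tau)}{\Gamma(1+\alpha-\alpha\tau)},
\end{equation*}
and
\begin{equation}\label{gammaj}
\gamma_0=m_+,\qquad \gamma_j=(m_+-m_-)\varrho_1\cdots\varrho_j=-i\kappa_j\,\omega^{1-3\alpha j^2}e^{ij(\Theta_n-nS)}\quad(j\ge1).
\end{equation}

\begin{proposition}\label{frequencies}
Let $j\ge0$ be fixed and $\Delta_j=[j-\delta,j+1-\delta)$. For $\tau\in\Delta_j$ and every amplitude $a$,
\begin{equation*}
[Ga]_\tau=h^{\alpha j^2}\bigl([\gamma_ja]_{\tau-j}+h\cE_j\bigr).
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{psipm} we have $\Lambda_+=\zeta e^{inS}\Lambda_-$, where $\zeta=(-1)^{n+1}e^{i\vartheta}+O(h)$ together with all derivatives. Hence
\begin{equation*}
[\Lambda_+T^+_\tau a]_\tau=[\Lambda_-\zeta T^+_\tau a]_{\tau-1}.
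\end{equation*}
Since $1+\alpha\tau\ge1/2$, the function $t^-_{\tau-1}$ is bounded away from zero. A finite Neumann series therefore gives an amplitude $a_1$ such that $T^-_{\tau-1}a_1=\zeta T^+_\tau a$ up to any prescribed power of $h$. It satisfies $a_1-\varrho_\tau a\prec h$.

Apply \eqref{rayformula} with the upper sign to $(\tau,a)$ and with the lower sign to $(\tau-1,a_1)$, and eliminate the term with $\Lambda_-$. By Lemma~\ref{freeze}, the errors of the second formula contribute
\begin{equation*}
h^{\alpha(2\tau-1)}(h\cE_1+h^{1+\alpha}\cE_0)=h^{1+\alpha}\cE_1+h\cE_0.
\end{equation*}
Thus for any prescribed $M$,
\begin{equation}\label{recurrence}
[Ga]_\tau=[m_+a]_\tau+h^{\alpha(2\tau-1)}[(G-m_-)a_1]_{\tau-1}+h\cE_0+h^{1+\alpha}\cE_1+O(h^M).
\end{equation}

On $\Delta_j$ every $\cE_k$ with $k\ne j$ is negligible. The term $O(h^M)$ is harmless, because $M$ is arbitrary and $1+n|\tau-j|\le2n$. For $j=0$ the second term of \eqref{recurrence} is negligible by Lemma~\ref{tails}, and the claim follows.

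For $j\ge1$ the first term is negligible. By induction, the second one equals
\begin{equation*}
h^{\alpha(2\tau-1)+\alpha(j-1)^2}\bigl([(m_+-m_-)\varrho_1\cdots\varrho_{j-1}a_1]_{\tau-j}+h\cE_j\bigr).
\end{equation*}
Indeed, $[m_-a_1]_{\tau-1}$ supplies the summand $-m_-$ when $j=1$, and it is negligible when $j\ge2$. It remains to apply Lemma~\ref{freeze}, using $a_1-\varrho_ja\prec h+|\tau-j|$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $\chi$ be a smooth function supported in $I'$ and equal to $1$ near $I$. Since $dS=\omega\,dx$, Fourier inversion gives
\begin{equation*}
\chi G=\frac n{2\pi}\int_{\mathbb R}[G\chi\omega]_\tau\,e^{in\tau S}d\tau .
\end{equation*}
Write the integral over $\Delta_j$ as $h^{\alpha j^2}B_je^{injS}$. Proposition~\ref{frequencies} shows that $\partial_x^d(B_j-\chi\gamma_j)\prec h$ for every $d$. By Lemma~\ref{tails}, the integral over the complement of $\Delta_0\cup\dots\cup\Delta_{m'}$ is $O(h^M)$ in $C^d$, provided that $m'$ is large enough in terms of $M$ and $d$. Put
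\begin{equation*}
p_{n,0}=-\frac1\pi\Im B_0,\qquad p_{n,j}=\frac i\pi B_je^{-ij(\Theta_n-nS)}\quad(j\ge1).
\end{equation*}
Since $p_n=-\pi^{-1}\Im G$, formula \eqref{gammaj} gives \eqref{expansion} and the second part of \eqref{coefficients} in a neighbourhood of $I$. It also gives $p_{n,0}=\omega/(2\pi)+O(n^{-1+\varepsilon})$ in every $C^d$.

It remains to expand $p_{n,0}$. Let $\chi_1$ be another cutoff, equal to $1$ on $I$ and supported where $\chi=1$. Integrating the oscillating terms by parts, we see that for every $M$ the function $\chi_1(p_n-p_{n,0})$ is $O(h^M)$ in some $H^{-r}$. Suppose that $\chi_1\nu_l$ is smooth for $l<M$, and put
\begin{equation*}
f_n=n^M\chi_1\Bigl(p_{n,0}-\sum_{l<M}h^l\nu_l\Bigr).
\end{equation*}
By Corollary~\ref{weak}, $f_n=\chi_1\nu_M+O(h)$ in some $H^{-r}$. Also $f_n=O(n^M)$ in every $H^d$. Interpolation gives $f_n-f_{2n}=O(h^{1/2})$ in every $H^d$. Summing along $n,2n,4n,\dots$, we find that $\chi_1\nu_M$ is smooth and that $f_n$ is bounded in every $H^d$. Induction on $M$ completes the proof.\qed

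\begin{remark}
If $\beta$ is irrational, then all $\kappa_j$ are nonzero. If $\beta/2$ is a fraction with numerator $k$ in lowest terms, then $\kappa_j=0$ exactly for $j>k$.
\end{remark}

\section{Local maxima of the density}\label{SectionPeaks}

\subsection{General case}

\begin{proof}[Proof of Theorem~\ref{peaks}]
The case $\beta=1$ follows from Theorem~\ref{classical}, which is proved below. By Theorem~\ref{main}, uniformly on $[-c,c]$ and for each $d$,
\begin{equation}\label{derivatives}
p_n^{(d)}=\frac{\omega^{(d)}}{2\pi}+O(h)+\frac{\kappa_1}\pi\,n^{d-\alpha}\omega^{d+1-3\alpha}\Bigl(\cos\Bigl(\Theta_n+\frac{\pi d}2\Bigr)+o(1)\Bigr).
\end{equation}
If $\alpha>2$, then $p_n''\to\omega''/(2\pi)<0$. As $p_n$ is even, this gives (1).

Now let $\alpha<2$. Then $h=o(n^{1-\alpha})$. Up to positive factors, $-p_n'$ and $-p_n''$ are equal to
\begin{equation*}
\sin\Theta_n+y_n+o(1)\quad\text{and}\quad\cos\Theta_n+o(1),\qquad\text{where } y_n(x)=\frac{n^{\alpha-1}x\,\omega^{3\alpha-3}}{2\kappa_1}.
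\end{equation*}
Fix $\eta>0$ and divide $[-c,c]$ into periods $\{\Theta_n\in2\pi k+[-\pi,\pi)\}$. Consider a period on which $|y_n|\le1-\eta$. At its critical points $\cos\Theta_n$ is bounded away from zero, so the maxima are the critical points with $\cos\Theta_n>0$. On the half-period where $\cos\Theta_n\ge0$, the derivative $p_n'$ goes from positive to negative and can cross zero only downwards. Thus the period contains exactly one maximum.

If $\alpha<1$, then $y_n\to0$. If $\alpha=1$, then $y_n=x/2$. In both cases every full period is of the above kind for small $\eta$, and (3) follows.

Let $1<\alpha<2$. There are no critical points where $|y_n|\ge1+\eta$. The set $|y_n|\le1$ is an interval of length asymptotic to $2^{5-3\alpha}\kappa_1n^{1-\alpha}$, and the periods in it have length asymptotic to $\pi/n$. The set $1-\eta\le|y_n|\le1+\eta$ meets $O(\eta n^{2-\alpha}+1)$ periods. By \eqref{derivatives} with $d=2,3$, the function $p_n''$ has boundedly many zeros in each period, and so does $p_n'$. Letting $\eta\to0$ gives (2).
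\end{proof}

\subsection{GUE case}

For Theorem~\ref{classical} we rescale the variable and use the Hermite functions $\phi_k$. The GUE density is proportional to $\sum_{k<n}\phi_k^2$. By \eqref{hermite}, its derivative $-\sqrt{2n}\,\phi_n\phi_{n-1}$ has $2n-1$ simple zeros. Hence there are $n$ maxima.

\subsection{GOE case}

Up to rescaling and a constant factor, the GOE and GSE densities are (see \cite{M} and \cite[Section~2]{N})
\begin{equation*}
q=\sum_{k<N}\phi_k^2+\sqrt{N/2}\;\phi_{N-1}\Psi,\qquad \Psi'=\phi_N .
\end{equation*}
For GSE, $N=2n+1$ and $\Psi(\infty)=0$. For GOE, $N=n$, with $\Psi(0)=0$ if $n$ is even, and $\sqrt{N/2}\,\Psi(\infty)=1/\int\phi_{N-1}$ if $n$ is odd. The GOE density with $n=1$ is Gaussian, so we assume that $N\ge2$.

We begin with two facts common to both ensembles. Put $f=\phi_{N-1}$ and $F=\sqrt{2N}\,\Psi+f$. Then \eqref{hermite} gives
\begin{equation*}
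F'=xf,\qquad q'=-\tfrac12Z,\qquad\text{where } Z=xf^2-f'F .
\end{equation*}
If $x>0$, $Z(x)=0$ and $f(x)\ne0$, then $f'(x)\ne0$ and $F=xf^2/f'$. At such a point
\begin{equation}\label{crossing}
Z'=\frac f{f'}\,\bigl(ff'+xf'^2+x(2N-1-x^2)f^2\bigr)\quad\text{has the sign of }ff',
\end{equation}
by Lemma~\ref{squares}.

Let $z_1<\dots<z_r$ be the positive zeros of $f$. Put $z_0=0$, $z_{r+1}=\infty$ and $M_i=\int_{z_i}^{z_{i+1}}x|f|\,dx$. The coefficient in the equation $f''=(x^2-2N+1)f$ is larger at $z_i+s$ than at $z_i-s$. By Sturm's comparison theorem, as long as $z_i-s$ has not reached the preceding real zero, $f(z_i+s)$ does not vanish and $|f(z_i+s)|\ge|f(z_i-s)|$. Hence
\begin{equation}\label{arches}
M_0<M_1<\dots<M_r .
\end{equation}

\begin{lemma}\label{origin}
For GOE with odd $N$ one has $0<F(0)/f(0)<1/(N+1)$ and $M_0+|F(0)|<M_1$. Also $F(\infty)\ge\sqrt2\,|f(0)|$.
\end{lemma}

\begin{proof}
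Let $N=2m+1$, $c_k=\int\phi_{2k}$ and $w_k=4^{-k}\binom{2k}k$. From \eqref{hermite} we get
\begin{equation*}
\sqrt k\,c_k=\sqrt{k-\tfrac12}\,c_{k-1},\qquad c_k\phi_{2k}(0)=\sqrt2(-1)^kw_k,\qquad \sum_{k\le m}c_k\phi_{2k}'=-c_m\sqrt{N/2}\,\phi_N.
\end{equation*}
Thus $F(\infty)=2/c_m=\sqrt2|f(0)|/w_m$, and $c_m\sqrt{N/2}\,\Psi=1-\sum_{k\le m}c_k\phi_{2k}$. Since $\sum_{k\ge0}(-1)^kw_k=1/\sqrt2$, we obtain
\begin{equation*}
\frac{F(0)}{f(0)}=1+\frac2{w_m}\sum_{k>m}(-1)^{k-m}w_k=\frac1{w_m}\sum_{k\ge m}(-1)^{k-m}\frac{w_k}{2k+2}.
\end{equation*}
The terms decrease in absolute value, which proves the first claim.

Let $\xi=\sqrt{2N-1}$. Sturm's theorem gives $z_1\ge\pi/(2\xi)$ and $|f(x)|\ge|f(0)|\cos\xi x$ on $[0,\pi/(2\xi)]$. Reflection in $z_1$ gives $M_1\ge4z_1\int_0^{z_1}|f|$, while $M_0\le z_1\int_0^{z_1}|f|$. Therefore $M_1-M_0\ge3\pi|f(0)|/(2\xi^2)>|F(0)|$.
\end{proof}

For GOE with even $N$ we have $F(0)=0$. So for either parity, \eqref{arches} and Lemma~\ref{origin} show that $F(z_i)$ has the sign of $f$ on $(z_{i-1},z_i)$. Hence $Z(z_i)>0$ for $1\le i\le r$. Clearly $Z>0$ also at the positive critical points of $f$.

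These two kinds of points divide $(0,\infty)$ into intervals on which $ff'$ has constant sign. By \eqref{crossing}, on each interval $Z$ can cross zero in only one direction. So $Z>0$ on every interval at both of whose ends it is positive. It remains to check the first and the last interval.

For odd $N$ we have $ff'<0$ on the first interval. A zero of $Z$ would then make $Z$ nonpositive at the right end. For even $N$ we have $Z\sim\frac23f'(0)^2x^3>0$ near $0$, and the previous argument applies. On the last interval $ff'<0$. After a zero $Z$ would stay negative, and $q$ would increase up to infinity, which is impossible. Thus $q'<0$ on $(0,\infty)$.

\begin{remark}
For even $n$ we have just seen that the second derivative of the GOE density vanishes at the origin. This agrees with \eqref{derivatives}: for $\alpha=2$ and $d=2$ the two main terms at $x=0$ are $-1/(4\pi)$ and $(-1)^n/(4\pi)$.
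\end{remark}

\subsection{GSE case}

Here $r=n$ and $F(x)=-\int_x^\infty tf(t)\,dt$. By \eqref{arches}, $F<0$ on $[0,\infty)$. Hence $Z(z_i)$ has the sign of $f'(z_i)$, and these signs alternate. At a positive zero of $Z$ we have $f\ne0$ and $f'<0$, so by \eqref{crossing} the derivative $Z'$ has the sign of $-f$. Therefore $Z$ has exactly one zero, a simple one, in each of the $n-1$ intervals $(z_i,z_{i+1})$ with $1\le i<n$. It has no zero in $(z_n,\infty)$, for the same reason as in the GOE case.

There is no zero in $(0,z_1)$ either. If $f(0)<0$, this holds because $f'>0$ there. Let $f(0)>0$. The present $F$ is the function of Lemma~\ref{origin} minus its limit at infinity, so $F(0)<-f(0)$. Then
\begin{equation*}
Z'(0)=f(0)^2+(2N-1)f(0)F(0)<0.
\end{equation*}
Thus $Z$ is negative near $0$ and can cross zero only downwards, so it has no zero.

Consequently $q'$ has exactly $2n-1$ real zeros, and it changes sign at each of them. So $q$ has $n$ local maxima, and Theorem~\ref{classical} is proved.\qed

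\appendix

\section{Hermite and confluent hypergeometric functions}

The orthonormal Hermite functions $\phi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ satisfy
\begin{equation}\label{hermite}
\begin{gathered}
x\phi_k+\phi_k'=\sqrt{2k}\,\phi_{k-1},\qquad x\phi_k-\phi_k'=\sqrt{2k+2}\,\phi_{k+1},\\
\phi_k''=(x^2-2k-1)\phi_k,\qquad \Bigl(\sum_{k<N}\phi_k^2\Bigr)'=-\sqrt{2N}\,\phi_N\phi_{N-1}.
\end{gathered}
\end{equation}

\begin{lemma}\label{squares}
For $k\ge1$ and $x>0$,
\begin{equation*}
\phi_k\phi_k'+x\phi_k'^2+x(2k+1-x^2)\phi_k^2=4x(\phi_{k-1}^2+\phi_{k-3}^2+\cdots)>0.
\end{equation*}
\end{lemma}

\begin{proof}
Both sides vanish at $0$. By \eqref{hermite}, the derivative of the left side is
\begin{equation*}
2(\phi_k'^2-x^2\phi_k^2)=-4\sqrt{k(k+1)}\,\phi_{k-1}\phi_{k+1}.
\end{equation*}
The derivative of the right side telescopes to the same expression, because
\begin{equation*}
(x\phi_j^2)'=\sqrt{j(j-1)}\,\phi_{j-2}\phi_j-\sqrt{(j+1)(j+2)}\,\phi_j\phi_{j+2}.
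\end{equation*}
The sum ends with $\phi_0^2$ or $\phi_1^2$, so it is positive.
\end{proof}

In a strip $|\Re z|\le c<2$ one has $\Re\omega^2\ge4-c^2+(\Im z)^2$. Hence $|\arg\omega|<\pi/4$, both $\Re\omega$ and $|\omega|$ are comparable to $1+|z|$, and all derivatives of $\omega$ are bounded.

\begin{lemma}\label{LG}
The equation $Ly=0$ has solutions $\psi_\pm$ that satisfy \eqref{psipm} uniformly in every such strip. All derivatives of the error term are also $O(h)$.
\end{lemma}

\begin{proof}
We use the Liouville--Green theorem \cite[Chapter~6, Theorem~11.1]{O}. Let $f$ be holomorphic and zero-free in a simply connected domain, and let $\xi'=f^{1/2}$. Then $y''=fy$ has a solution $f^{-1/4}e^{-\xi}(1+\epsilon)$ with
\begin{equation*}
|\epsilon(z)|\le\exp\Bigl(\int|f^{-1/4}(f^{-1/4})''|\,|dz|\Bigr)-1.
\end{equation*}
The integral is taken from $z$ to a fixed reference point, possibly at infinity, along a path on which $\Re\xi$ does not decrease.

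Take $f=-n^2(\omega^2+2h)/4$, $\xi=-\frac{in}2\int_0^z\sqrt{\omega^2+2h}$, and the reference point $i\infty$. Any path in the strip whose direction is within $\pi/4$ of the upward vertical is admissible, and the integral is $O(h)$. Moreover $\xi=-\frac i2(nS+\vartheta)+O(h)$. Thus $\psi_+=(\omega^2+2h)^{-1/4}e^{-\xi}(1+\epsilon)$ has the required form.

The solutions $\psi_+(z)$ and $\overline{\psi_+(-\bar z)}$ decay at $i\infty$ with the same asymptotics, so they coincide. Put $\psi_-(z)=\psi_+(-z)$. The derivatives are estimated by Cauchy's formula in a wider strip.
\end{proof}

Finally, Tricomi's function $U=U(a,b,r)$ satisfies (see \cite[\S\S13.2, 13.3, 13.7]{DLMF})
\begin{equation}\label{tricomi}
\begin{gathered}
rU''+(b-r)U'-aU=0,\qquad U'=-aU(a+1,b+1,r),\\
U=r^{-a}(1+O(1/r))\quad(r\to+\infty),\qquad U(a,b,0)=\frac{\Gamma(1-b)}{\Gamma(1+a-b)}\quad(b<1).
\end{gathered}
\end{equation}
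For fixed $b$ the estimate at infinity and the limit at zero are locally uniform in $a$.

\end{document}
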